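# A sharp threshold for controlling a degenerate parabolic equation away from its degenerate point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the null controllability of $\partial_tz-\operatorname{div}(a\nabla z)=\chi_\omega g$, with $a=|x|^\alpha A(x)$ and $0<\alpha<2$, can depend on whether $\omega$ contains the degenerate point. The matrix $A$ is symmetric, bounded, uniformly elliptic, and Lipschitz away from the origin. If $N\ge2$ and $(x\cdot\nabla)a\le Ka$ near $0$ for some $K<2$, we prove null controllability from every nonempty open set, with cost $Ce^{C/T}$. Our main result is that the constant $2$ is sharp when $N\ge3$. For every $\alpha$ and $m$ we construct a Hölder continuous matrix $A=I+O(|x|^m)$, smooth outside $0$, with $|x||\nabla A|$ bounded and $(x\cdot\nabla)a\le(2+O(|x|^m))a$. The resulting equation is always approximately controllable, is null controllable if $0\in\omega$, and is null controllable in no time if $0\notin\overline\omega$.

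## 1. Introduction

In one space dimension, the control of parabolic equations whose diffusion coefficient $a$ vanishes at a point is well developed. Carleman estimates are usually proved under the condition $xa'\le Ka$ with $K<2$, for boundary degeneracy [2] and for interior degeneracy [10]. The standard example showing that $K=2$ must be excluded is $a=x^2$, which vanishes too fast. When $a$ is comparable to $|x|^\alpha$ with $\alpha<1$, no condition on $a'$ is needed [16]. When $a=|x|^\alpha$ with $\alpha\ge1$, an interior degenerate point disconnects the interval, and a control on one side cannot reach the other [7].

In dimension $N\ge2$ a point disconnects nothing. Wu, Hu, Liu and Yang [21] considered $a=|x|^\alpha A(x)$ with $A\in C^1(\overline\Omega)$. They obtained null controllability when the control region contains $0$. In the other case the constant in their Carleman estimate depends on the solution, and they concluded only approximate controllability. For $A=I$, quantitative unique continuation was studied in [22], and Yang, Guo and Zhong [23] proved null controllability from open sets away from the origin.

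This might suggest that the two cases of [21] differ only in their proofs. We ask whether they can really differ: *can a coefficient comparable to $|x|^\alpha$, regular outside the origin, force the control to act at the origin?*

The answer is no if $(x\cdot\nabla)a\le Ka$ near $0$ with $K<2$. This covers every Lipschitz matrix $A$, and so the whole class of [21]. In dimension $N\ge3$ the answer becomes yes as soon as $K<2$ is relaxed to $K=2+o(1)$, even though $\alpha<2$ is unchanged. Our example satisfies the scale-invariant Lipschitz bound $|x||\nabla A|\le C$ and agrees with $|x|^\alpha I$ to any prescribed order at $0$.

The closest constructions known to us are those of Krymskii, Logunov and Pagano [13], and Davey and Jeznach [8], which develop the examples of Pliś [20] and K. Miller [17]. They produce very rapidly decaying solutions on $\mathbb T^2\times\mathbb R$ by switching between Fourier modes, with coefficients that vary along the axis. Our situation differs in two ways. The cross-section is a sphere, and the derivative along the axis is precisely the quantity that we must keep at its critical size.

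We therefore raise the frequency through the *angular* derivatives of small mixed coefficients. We replace Fourier modes by a random sum of Hörmander's wave packets [12, Chapter VI], and absorb the error into the matrix. Perturbing an equation to make geometric optics solutions exact is a familiar idea in non-uniqueness theory [5]. Building a quantitatively transverse object from localized pieces goes back to Donaldson [9], and our use of randomness is in the spirit of [19]. The positive result combines the multiplier method, used for degenerate waves in [3], with the method of Lebeau and Robbiano [15].

Section 2 states the results. Section 3 collects the tools. Section 4 treats the cases $K<2$ and $K=2$. The wave packets are constructed in the Appendix.

## 2. Main results

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set with $C^2$ boundary $\Gamma$ and $0\in\Omega$. Let $0<\alpha<2$. When $N\ge3$ we also allow $\alpha=0$. For a nonempty open set $\omega\subset\Omega$, consider

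$$
\begin{cases}
\partial_tz-\operatorname{div}(|x|^\alpha A\nabla z)=\chi_\omega g&\text{in }Q=\Omega\times(0,T),\\
z=0&\text{on }\Gamma\times(0,T),\\
z(0)=z_0\in L^2(\Omega),
\end{cases}\tag{2.1}
$$

with $g\in L^2(Q)$. We write $B_r=\{|x|<r\}$ and $\Omega^r=\Omega\setminus\overline{B_r}$, and use the operator norm for matrices. We assume:

**(H)** $A$ is real, symmetric, bounded and uniformly elliptic on $\Omega$, and Lipschitz on $\overline\Omega\setminus B_r$ for each $r>0$.

Set $a=|x|^\alpha A$ and

$$
K(a)=\inf\{K:\ (x\cdot\nabla)a\le Ka\ \text{ a.e. in some neighbourhood of }0\},
$$

where the inequality is between quadratic forms. If $A$ is Lipschitz on $\overline\Omega$, then $K(a)=\alpha$.

The Dirichlet operator $L=-\operatorname{div}(a\nabla\,\cdot)$ has an orthonormal basis of eigenfunctions $\Phi_j$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ (Section 3.1). By duality, (2.1) is null controllable in time $T$ if and only if

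$$
\|e^{-TL}u\|_{L^2(\Omega)}^2\le C_T\int_0^T\|e^{-tL}u\|^2_{L^2(\omega)}\,dt\qquad\text{for all }u\in L^2(\Omega).\tag{2.2}
$$

The two conclusions of [21] need no condition on $K(a)$.

**Proposition 2.1.** *Assume (H) and let $T>0$. Then (2.1) is approximately controllable. If $0\in\omega$, it is null controllable.*

### 2.1. Null controllability for the case of $K(a)<2$

**Theorem 2.2.** *Assume (H) and $K(a)<2$. For every nonempty open set $\omega\subset\Omega$ there is $C>0$ such that, for all $\lambda>0$,*

$$
\|f\|_{L^2(\Omega)}\le Ce^{C\sqrt\lambda}\|f\|_{L^2(\omega)}\qquad\text{for }f\in\operatorname{span}\{\Phi_j:\lambda_j\le\lambda\}.\tag{2.3}
$$

*For every $T>0$ and $z_0\in L^2(\Omega)$ there is a control with $z(T)=0$ and $\|g\|_{L^2(Q)}\le Ce^{C/T}\|z_0\|_{L^2(\Omega)}$.*

### 2.2. Loss of null controllability for the case of $K(a)=2$

**Theorem 2.3.** *Let $N\ge3$, $0\le\alpha<2$ and $m\ge1$. There is a matrix $A$ satisfying (H), smooth on $\overline\Omega\setminus\{0\}$, such that*

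$$
|A-I|\le|x|^m,\qquad |x||\nabla A|\le C_m,\qquad |(x\cdot\nabla)A|\le2-\alpha+|x|^m,\tag{2.4}
$$

*$K(a)=2$, and the following hold for every $T>0$ and every nonempty open set $\omega\subset\Omega$:*

1. *(2.1) is approximately controllable;*
2. *if $0\in\omega$, then (2.1) is null controllable;*
3. *if $0\notin\overline\omega$, then (2.1) is not null controllable.*

**Remark 2.4.** For $|x-y|\le|x|/2$, (2.4) gives $|A(x)-A(y)|\le C\min(|x|^m,|x-y|/|x|)$. It follows that $A\in C^{0,m/(m+1)}(\overline\Omega)$. So Lipschitz regularity of $A$ suffices for null controllability, while for $N\ge3$ no Hölder exponent below $1$ does, even with a single singular point. The full coefficient $a$ of the example is Lipschitz if $\alpha=1$ and $C^1$ if $\alpha>1$. We make no claim about sharpness when $N=2$, or about null controllability of the example when $0\in\partial\omega$.

## 3. Preliminary results

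### 3.1. The solution space and propagation of smallness

Let $\mathcal H_0^1(\Omega)$ be the completion of $C_c^\infty(\Omega)$ for the norm $\||x|^{\alpha/2}\nabla u\|_{L^2}$, and let $\mathcal H^{-1}(\Omega)$ be its dual. Hardy's inequality reads

$$
(N-2+\alpha)\big\||x|^{\alpha/2-1}u\big\|_{L^2}\le2\big\||x|^{\alpha/2}\nabla u\big\|_{L^2}.
$$

It implies that $\mathcal H^1_0(\Omega)$ embeds compactly in $L^2(\Omega)$ and that $C_c^\infty(\Omega\setminus\{0\})$ is dense in it; see [21, Section 3]. We define $L$ by the form $\int a\nabla u\cdot\nabla v$ on this space. Then $L$ is positive and self-adjoint with compact resolvent, and (2.1) is well posed. By density, an elliptic equation satisfied outside $0$ by an element of $\mathcal H_0^1$ also holds weakly across $0$.

We use the following known inequality, which involves only the region where $a$ is Lipschitz and uniformly elliptic.

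**Lemma 3.1.** *Assume (H). Let $\overline{B_{2R}}\subset\Omega$ and let $\omega\subset\Omega^{2R}$ be open and nonempty. There are $C>0$ and $\kappa\in(0,1)$ with the following property. If $U\in H^1((0,3)\times\Omega^{R/2})$ solves $\partial_s^2U+\operatorname{div}(a\nabla U)=0$ and vanishes on $\{s=0\}$ and on $(0,3)\times\Gamma$, then*

$$
\|U\|_{H^1((1,2)\times\Omega^R)}\le C\|U\|_{H^1((0,3)\times\Omega^{R/2})}^{1-\kappa}\|\partial_sU(0)\|_{L^2(\omega)}^\kappa .
$$

This is the interpolation inequality of [15], obtained by chaining local estimates through the connected set $\Omega^{R/2}$. For Lipschitz coefficients, the interior and Cauchy data estimates are in [4]. The estimate near $\Gamma$ follows by odd reflection [1, 6].

### 3.2. A small vector field that contracts some direction at every point

Write $\mathbb S=\mathbb S^{N-1}$. The next lemma uses a corrugation, as in [14].

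**Lemma 3.2.** *Let $N\ge3$ and $0<\delta<1/2$. There is a smooth tangent vector field $X$ on $\mathbb S$ with $|\nabla^jX|\le C_{j,N}\delta^{1-j}$ for all $j\ge0$, such that at every point some unit tangent vector $v$ satisfies $\langle\nabla_vX,v\rangle\le-2$.*

*Proof.* Let $\rho=(\theta_1^2+\theta_2^2)^{1/2}$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Where $\rho>0$, the tangent fields

$$
v_1=\rho^{-1}(-\theta_2,\theta_1,0,\dots,0),\qquad v_2=\nabla\arcsin\theta_3
$$

are orthonormal, and their $j$-th derivatives are $O(\rho^{-j})$. For a constant $J\ge1$, put $s=J\delta^{-1}\arcsin\theta_3$ and

$$
X_0=-\chi(\rho/\delta)\nabla(\rho^2/2),\qquad X_1=\frac\delta J\big(1-\chi(2\rho/\delta)\big)\Big(v_1\sin s+\tfrac12v_2\sin2s\Big).
$$

Both fields satisfy the required derivative bounds. In particular $|\nabla X_0|\le C_0$. For a unit vector $v=c_1v_1+c_2v_2$,

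$$
\langle\nabla_vX_1,v\rangle=\big(1-\chi(2\rho/\delta)\big)\big(c_1c_2\cos s+c_2^2\cos2s\big)+O(1/J).
$$

The quadratic form in $(c_1,c_2)$ is indefinite if $\cos s\ne0$, and equals $-c_2^2$ if $\cos s=0$. By compactness, its least eigenvalue is at most $-c_0<0$ for all $s$.

Let $b=(C_0+1)/c_0$, choose $J$ so that $b$ times the error term is at most $1/4$, and set $X=4(X_0+bX_1)$. If $\rho\ge\delta$, the minimizing $v$ gives $\langle\nabla_vX,v\rangle\le-3$. If $\rho\le\delta$, take $v=v_1$, or $v=(1,0,\dots,0)$ when $\rho=0$. Then $\langle\nabla_vX_0,v\rangle=-(1-\rho^2)\le-3/4$, so $\langle\nabla_vX,v\rangle\le-2$. ∎

### 3.3. Wave packets

On the ball $\{|y|\le1/D\}\subset\mathbb R^N$, where $D\ge2$, consider

$$
\mathcal P=\mathcal P_0+\Lambda^2\mathsf c,\qquad \mathcal P_0=\sum\mathsf a_{ij}\partial_i\partial_j+\sum\mathsf b_i\partial_i,\qquad\Lambda\ge1,
$$

with smooth real coefficients and symmetric $\mathsf a$. Given a smooth real function $\phi$ with $\phi(0)=0$, put

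$$
q(y,\zeta)=\mathsf a(\nabla\phi+i\zeta)\cdot(\nabla\phi+i\zeta)+\mathsf c .
$$

Our Poisson bracket is $\{f_1,f_2\}=\partial_\zeta f_1\cdot\partial_yf_2-\partial_yf_1\cdot\partial_\zeta f_2$. The following is Hörmander's construction with polynomial control of the constants. It is proved in the Appendix.

**Lemma 3.3.** *For each integer $n\ge4$ there is $C_*=C_*(n,N)\ge1$ with the following property. Suppose that the $C^{2n+2}$ norms of $\mathsf a,\mathsf b,\mathsf c,\phi$ are at most $D$. Suppose that $\zeta_0\in\mathbb R^N$, $|\zeta_0|\le D$, and that at $(0,\zeta_0)$*

$$
q=0,\qquad\{\operatorname{Im}q,\operatorname{Re}q\}\ge1/D,\qquad|\partial_\zeta\operatorname{Re}q\wedge\partial_\zeta\operatorname{Im}q|\ge1/D .
$$

*Then there is a complex function $w\in C_c^\infty(\{|y|<1/D\})$ such that*

$$
|\nabla w(0)-\Lambda(\nabla\phi(0)+i\zeta_0)|\le D^{C_*},
$$

$$
|\nabla^jw|\le D^{C_*}\Lambda^je^{\Lambda\phi}\quad(j\le4),\qquad|\nabla^j\mathcal Pw|\le D^{C_*}\Lambda^{4-n}e^{\Lambda\phi}\quad(j\le2).
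$$

### 3.4. Correction of the coefficient

The next proposition turns many approximate solutions into one function that solves a nearby equation exactly, except in a region where the weight is very small.

**Proposition 3.4.** *There are an integer $M=M(N)$ and a number $H_0(N)$ such that the following holds for $H\ge H_0$. Let $1\le r_0<r_1<\dots<r_4\le H$, with consecutive gaps at least $1/H$, and let $\mathcal R=\{r_0\le|x|\le r_3\}$. Let $W>0$ be a nonincreasing function of $|x|\ge r_0$ whose logarithm is $H$-Lipschitz. Let*

$$P=\operatorname{div}(a_0\nabla\,\cdot)+\lambda_0,\qquad a_0=|x|^\alpha A_0,$$

*where $A_0$ is smooth and symmetric, $\|a_0\|_{C^3(\mathcal R)}\le H$ and $1\le\lambda_0\le H$.*

*Let $(w_i)$ be a family of at most $H$ real, compactly supported functions in $\mathcal H^1_0(B_{r_4})$, smooth outside $0$, such that:*

- *(a) $|\nabla^jw_i|\le HW$ for $|x|\ge r_0$ and $j\le4$;*
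- *(b) $Pw_i=0$ in $B_{r_1}$, and $|\nabla^jPw_i|\le H^{-M}W$ for $|x|\ge r_1$ and $j\le2$;*
- *(c) $\sum_i(v\cdot\nabla w_i)^2\ge H^{-2}W^2$ on $\mathcal R$, for every unit vector $v$.*

*Then there are a real $u\in\mathcal H_0^1(B_{r_4})$, a smooth symmetric matrix $S$ supported in $\mathcal R$, and a smooth vector field $V$ supported in $\{r_2\le|x|<r_4\}$, such that*

$$
\operatorname{div}((a_0+S)\nabla u)+\lambda_0u=\operatorname{div}V,
$$

$$
\|S\|_{C^1}\le H^{-2},\qquad|V|\le W(r_2),\qquad\|u\|_{L^2}\ge H^{-M}W(r_1).
$$

*Proof.* The constants $C,c$ depend only on $N$, and not on $M$, which is chosen last. Let $\mathcal R'$ and $\mathcal R''$ consist of the points of $\mathcal R$ at distance at least $1/(4H)$ and $1/(2H)$, respectively, from $\partial\mathcal R$. Note that $W$ varies by a bounded factor over distances $1/H$.

*Step 1: a combination with nondegenerate critical points.* Let $u=\sum\beta_iw_i$, with independent standard Gaussian coefficients. Put $\eta=H^{-8N}$ and

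$$
\mathcal Z=\{x\in\mathcal R:|\nabla u|\le\eta W\}.
$$

By (c), the covariance of $\nabla u(x)/W(x)$ is at least $H^{-2}I$. Hence $\mathbb P(x\in\mathcal Z)\le C(H\eta)^N$. By Markov's inequality we can fix the coefficients so that

$$
|\mathcal Z|\le CH^{2N}\eta^N,\qquad\sum|\beta_i|\le3H.\tag{3.1}
$$

Then $|\nabla^ju|\le3H^2W$ on $\mathcal R$ for $j\le4$. We claim that, at every $x\in\mathcal R'$,

$$
|\nabla u|\ge\eta W/10\qquad\text{or}\qquad\min_{|v|=1}|(\nabla^2u)v|\ge\eta^{1/2}W.\tag{3.2}
$$

Suppose that both fail, and let $v$ attain the minimum. Consider the points $x'=x+sv+z$ with $|s|\le c\eta^{1/2}/H$, $z\perp v$ and $|z|\le c\eta/H^2$. For small $c$, Taylor's formula gives

$$
|\nabla u(x')|\le W(x)\big(\eta/10+\eta^{1/2}|s|+CH^2s^2+CH^2|z|\big)\le\eta W(x').
$$

Thus $|\mathcal Z|\ge c\eta^{N-1/2}H^{1-2N}=cH^{2N+1}\eta^N$. This contradicts (3.1) for large $H$.

*Step 2: removing the mean of the error.* By (b) and the monotonicity of $W$, we have $|\int Pu|\le H^{C-M}W(r_1)$. Choose $b\in C_c^\infty(\{r_1<|x|<r_1+1/H\})$ with $\int b=1$ and $\|b\|_{C^4}\le H^C$. Replace $u$ by $u-\lambda_0^{-1}(\int Pu)\,b$. Since $\int Pb=\lambda_0$, the new error $f=Pu$ satisfies

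$$
\int f=0,\qquad f=0\text{ in }B_{r_1},\qquad|\nabla^jf|\le H^{C-M}W\quad(j\le2).
$$

If $M$ is large, (3.2) persists with its right-hand sides halved, and $|\nabla^ju|\le4H^2W$ for $j\le4$.

Take a point with $|x|=r_1$, and compare $u$ with its second order Taylor polynomial on a ball of radius $H^{-C}$ about it. By (3.2), this gives $\|u\|_{L^2}\ge H^{-C}W(r_1)$.

*Step 3: the error as a divergence.* Write $x=r\theta$. The function $f_0(\theta)=\int_0^\infty f(s\theta)s^{N-1}ds$ has mean zero. So we can solve $\Delta_{\mathbb S}\psi=f_0$ with $\|\psi\|_{C^3}\le C\|f_0\|_{C^2}$. Take $\chi_0\in C_c^\infty((r_1,r_1+1/H))$ with integral $1$ and $C^2$ norm at most $H^C$. Put $f_1=f-r^{1-N}\chi_0(r)f_0(\theta)$ and

$$
V_0=r^{2-N}\chi_0(r)\nabla_{\mathbb S}\psi-r^{1-N}\Big(\int_r^\infty f_1(s\theta)s^{N-1}ds\Big)\theta .
$$

Then $\operatorname{div}V_0=f$, and $V_0$ is smooth with support in $\{r_1\le|x|<r_4\}$. Since $W$ is nonincreasing, $|\nabla^jV_0|\le H^{C-M}W$ for $j\le2$.

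*Step 4: the critical points.* Let $x_\iota$ run over the critical points of $u$ in $\mathcal R'$. By (3.2) and the inverse function theorem, there are $\delta,\delta'$, both fixed negative powers of $H$, with the following properties:

- $\delta\le H^{-2}$, and $y=\nabla u/W(x_\iota)$ is a coordinate system on $B(x_\iota,4\delta)$;
- this coordinate map and its inverse have $C^3$ norms at most $H^C$;
- the image of $B(x_\iota,\delta)$ contains $\{|y|\le\delta'\}$.

For $s\le1$, set $U_\iota(s)=\{x\in B(x_\iota,\delta):|y|<s\delta'\}$. The sets $U_\iota(1)$ are disjoint, because each ball $B(x_\iota,4\delta)$ contains only one critical point.

Suppose that $|\nabla u|/W$ is below a sufficiently large negative power of $H$ at a point of $\mathcal R''$. By (3.2) and the Newton–Kantorovich theorem, there is a critical point within distance $C\eta^{-1/2}|\nabla u|/W$. Therefore

$$
|\nabla u|\ge H^{-C}W\quad\text{on }\mathcal R''\setminus\bigcup_\iota U_\iota(1/4).\tag{3.3}
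$$

Identify a vector field with the $(N-1)$-form obtained by contracting it with $dx$, and let $\varpi$ correspond to $V_0$. On $U_\iota(1)$, let $\mathcal K_\iota$ be the radial homotopy operator of the Poincaré lemma in the coordinates $y$. Thus $\varpi=d\mathcal K_\iota\varpi+\mathcal K_\iota d\varpi$. Choose cutoffs $\chi_\iota\in C_c^\infty(U_\iota(1))$, equal to $1$ on $U_\iota(1/2)$, with $C^2$ norms at most $H^C$. Let $V_1$ correspond to

$$
\varpi-\sum_\iota d(\chi_\iota\mathcal K_\iota\varpi).
$$

Then $\operatorname{div}V_1=f$ and $|V_1|+|\nabla V_1|\le H^{C-M}W$.

On $U_\iota(1/2)$ this form equals $\mathcal K_\iota d\varpi$. If $d\varpi=\tilde f\,dy$, then $\mathcal K_\iota d\varpi$ is the contraction of

$$
\Big(\int_0^1s^{N-1}\tilde f(sy)\,ds\Big)dy
$$

with the field $y\cdot\partial_y$. In the coordinates $x$, that field is $(\nabla^2u)^{-1}\nabla u$. Consequently, on $U_\iota(1/2)$,

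$$
V_1=S_\iota\nabla u,\qquad S_\iota=b_\iota(\nabla^2u)^{-1},
$$

with a smooth scalar function $b_\iota$. The matrix $S_\iota$ is symmetric, and the formula above gives $\|S_\iota\|_{C^1}\le H^{C-M}$.

*Step 5: the matrix.* Where $\nabla u\ne0$, the symmetric matrix

$$
S_\infty=\frac{V_1\otimes\nabla u+\nabla u\otimes V_1}{|\nabla u|^2}-\frac{V_1\cdot\nabla u}{|\nabla u|^4}\,\nabla u\otimes\nabla u
$$

also satisfies $S_\infty\nabla u=V_1$. Take cutoffs $\tilde\chi_\iota\in C_c^\infty(U_\iota(1/2))$, equal to $1$ on $U_\iota(1/4)$, with $C^1$ norms at most $H^C$. Put

$$
\tilde S=\sum_\iota\tilde\chi_\iota S_\iota+\Big(1-\sum_\iota\tilde\chi_\iota\Big)S_\infty\quad\text{on }\mathcal R''.
$$

Then $\tilde S\nabla u=V_1$, and $\|\tilde S\|_{C^1}\le H^{C-M}$ by (3.3). Both $\tilde S$ and $V_1$ vanish for $|x|\le r_1-2\delta$, so we extend $\tilde S$ inwards by zero.

Let $\chi$ be a smooth cutoff equal to $1$ for $|x|\le r_2$ and to $0$ for $|x|\ge r_2+1/(3H)$, with $|\nabla\chi|\le CH$. Then $S=-\chi\tilde S$ and $V=(1-\chi)V_1$ have the required properties once $M$ is large. ∎

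## 4. Observability and its failure

### 4.1. The case of $K(a)<2$

**Proof of Theorem 2.2.** Shrinking $\omega$, choose $R>0$ and $0\le K<2$ such that $\overline{B_{2R}}\subset\Omega$, $\omega\subset\Omega^{2R}$, and $(x\cdot\nabla)a\le Ka$ in $B_{2R}$. Let $f=\sum_{\lambda_j\le\lambda}c_j\Phi_j$ be real, with $\|f\|_{L^2}=1$. Set

$$
U(s)=\sum c_j\frac{\sinh(s\sqrt{\lambda_j})}{\sqrt{\lambda_j}}\Phi_j\quad(s\in\mathbb C),\qquad w(t)=-iU(it)\quad(t\in\mathbb R).
$$

Then $w_{tt}+Lw=0$ and $\int_\Omega(w_t^2+a\nabla w\cdot\nabla w)=1$.

Take $\chi\in C_c^\infty(B_{2R})$ with $0\le\chi\le1$ and $\chi=1$ on $B_R$. For small $\delta>0$, let

$$
Y=\chi(x)(1-\chi(x/\delta))\,x,\qquad J(t)=\int_\Omega w_t\Big(Y\cdot\nabla w+\frac N2w\Big).
$$

Both $|\nabla Y|$ and $|J|$ are bounded independently of $\delta$, $t$ and $f$. Since $w\in H^2_{\rm loc}(\Omega\setminus\{0\})$, integration by parts gives

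$$
J'=\int_\Omega\Big[-\sum_{i,j,l}a_{ij}\,\partial_iY_l\,\partial_jw\,\partial_lw+\frac12\big((Y\cdot\nabla)a\big)\nabla w\cdot\nabla w+\frac{N-\operatorname{div}Y}2\big(w_t^2-a\nabla w\cdot\nabla w\big)\Big].
$$

For $2\delta R<|x|<R$, the integrand is at most $-(1-K/2)\,a\nabla w\cdot\nabla w$. Elsewhere it is at most $C(w_t^2+a\nabla w\cdot\nabla w)$. Integrating in time and letting $\delta\to0$, we obtain

$$
\Big(1-\frac K2\Big)\int_0^{T_0}\!\!\int_\Omega a\nabla w\cdot\nabla w\le C+C\int_0^{T_0}\!\!\int_{\Omega^R}(w_t^2+|\nabla w|^2).
$$

The double integral on the left equals $\sum c_j^2\int_0^{T_0}\sin^2(t\sqrt{\lambda_j})\,dt$, which is at least $T_0/2-1/(4\sqrt{\lambda_1})$. So, for a large $T_0$ independent of $f$ and $\lambda$,

$$
1\le C\int_0^{T_0}\!\!\int_{\Omega^R}(w_t^2+|\nabla w|^2).\tag{4.1}
$$

Now regard $U$ as an entire function with values in $H^1(\Omega^R)$. Its norm is at most $Ce^{|s|\sqrt\lambda}$. Lemma 3.1 and the inequality $\sup\|U\|^2\le\|U\|_{L^2}^2+2\|U\|_{L^2}\|U'\|_{L^2}$ on $(1,2)$ give

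$$
\sup_{1\le s\le2}\|U(s)\|_{H^1(\Omega^R)}\le Ce^{C\sqrt\lambda}\|f\|_{L^2(\omega)}^{\kappa/2}.
$$

Apply the two-constants theorem to the subharmonic function $\log\|U\|$ in $\{|s|<T_0+3\}\setminus[1,2]$, and then Cauchy's estimate. For some $\kappa'>0$ this yields

$$
\sup_{|s|\le T_0}\big(\|U(s)\|_{H^1(\Omega^R)}+\|U'(s)\|_{H^1(\Omega^R)}\big)\le Ce^{C\sqrt\lambda}\|f\|_{L^2(\omega)}^{\kappa'}.
$$

Together with (4.1), this proves (2.3). Finally, for a positive self-adjoint operator, (2.3) implies (2.2) with $C_T\le Ce^{C/T}$; see [18]. ∎

**Proof of Proposition 2.1.** Suppose that $e^{-tL}u=0$ on $\omega\times(0,T)$. By analyticity in time, the projection of $u$ on each eigenspace vanishes on $\omega$. Unique continuation for Lipschitz coefficients [11], in the connected set $\Omega\setminus\{0\}$, gives $u=0$. Approximate controllability follows by duality.

Now let $\overline{B_{2R}}\subset\omega$. Choose $\tilde A$ satisfying (H), equal to $I$ near $0$ and to $A$ outside $B_R$. By Theorem 2.2, the equation with matrix $\tilde A$ has a solution $\tilde z$, controlled from $\omega$, with $\tilde z(0)=z_0$ and $\tilde z(T)=0$. With $\chi$ as in the preceding proof, put

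$$
z=(1-\chi)\tilde z+(1-t/T)\,\chi\,e^{-tL}z_0 .
$$

Then $z(0)=z_0$ and $z(T)=0$. Moreover, $\partial_tz+Lz$ belongs to $L^2(Q)$ and vanishes outside $\omega$. ∎

### 4.2. The case of $K(a)=2$

We first construct one very accurate quasimode in an arbitrarily small ball.

**Proposition 4.1.** *Let $N\ge3$, $0\le\alpha<2$ and $m\ge1$. There is $C_m$ such that, for every $R\in(0,1/2]$, the following exist:*

- *a symmetric matrix $A$ with $A-I\in C_c^\infty(B_R\setminus\{0\})$ that satisfies (2.4);*
- *a number $\lambda\ge1/R$, a real function $u\in\mathcal H_0^1(B_R)$ and a vector field $V$, with $u$ and $V$ compactly supported in $B_R$, such that*

$$
\operatorname{div}(|x|^\alpha A\nabla u)+\lambda u=\operatorname{div}V,\qquad\|u\|_{L^2}=1,\qquad\big\||x|^{-\alpha/2}V\big\|_{L^2}\le e^{-\lambda^2}.
$$

*Proof.* We work in $\mathbb R^N$ and rescale at the end. Write $x=e^\tau\theta$, $\nu=2-\alpha$ and $d=N-2+\alpha>0$. With $M$ from Proposition 3.4 and $C_*$ from Lemma 3.3, fix

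$$
n=50NM+5,\qquad p=100\,n\,C_*(n,N),\qquad\gamma=28\,pm .
$$

Let $k^2$ be a large eigenvalue of $-\Delta_{\mathbb S}$, and set

$$
\varepsilon=k^{-1/p},\qquad\ell=7\gamma^{-1}\log k,\qquad H=k^{50N}.
$$

Constants may depend on $N,\alpha,m$ but not on $k$ or $R$. All estimates are for large $k$.

*Step 1: the coefficient.* Choose $\chi_1\in C_c^\infty((-20,20))$ with $\chi_1=1$ on $[-5,5]$ and $-1\le s\chi_1'(s)\le0$. This is possible because $\log4>1$. Put

$$
h(\tau)=\chi_1(\tau/\varepsilon)\big(\nu\tau+\log(1+\tau^2)\big).
$$

Then $|h|\le C\varepsilon$, $|h'|\le\nu+C\varepsilon$, and $h\ge\nu\tau$ for $\tau\le5\varepsilon$.

Choose a smooth $\chi_2$ with $0\le\chi_2\le1$, supported in $[4\varepsilon,\ell+3]$, equal to $1$ on $[5\varepsilon,\ell+2]$, and with $|\chi_2^{(j)}|\le C_j\varepsilon^{-j}$. Take $X$ from Lemma 3.2 with $\delta=\varepsilon^2$, and define

$$
Z=\gamma\chi_2(\tau)X(\theta),\qquad A_0=(\theta+Z)\otimes(\theta+Z)+e^{h(\tau)}(I-\theta\otimes\theta).
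$$

The factor $e^h$ will trap a mode near $|x|=1$. The field $Z$ will accelerate its decay outwards. Since $|Z|\le C\varepsilon^2$, $|\partial_\tau Z|\le C\varepsilon$ and $|\nabla_\theta Z|\le C$, we have

$$
|A_0-I|\le C\varepsilon,\qquad|x||\nabla A_0|\le C,\qquad|(x\cdot\nabla)A_0|\le\nu+C\varepsilon.\tag{4.2}
$$

Let $P=\operatorname{div}(|x|^\alpha A_0\nabla\,\cdot)+\lambda_0$, where $\lambda_0=\mu k^2$ is chosen in the next step. Then

$$
e^{\nu\tau}P=(\partial_\tau+Z)^2+(d+\operatorname{div}_{\mathbb S}Z)(\partial_\tau+Z)+e^h\Delta_{\mathbb S}+\mu k^2e^{\nu\tau}.\tag{4.3}
$$

*Step 2: the trapped mode.* Define

$$
\mu k^2=\min_{F(5\varepsilon)=0}\frac{\int_{-\infty}^{5\varepsilon}(F'^2+k^2e^hF^2)e^{d\tau}\,d\tau}{\int_{-\infty}^{5\varepsilon}F^2e^{(d+\nu)\tau}\,d\tau}.
$$

The minimum is attained because $e^{\nu\tau}\to0$ at $-\infty$. Take the positive minimizer $F$ with $F(2\varepsilon)=1$. The inequality $h\ge\nu\tau$ and a test function of width $k^{-1/2}$ centred at $0$ give

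$$
1\le\mu\le1+C/k .
$$

We have $F''+dF'=k^2\Theta F$, where $\Theta=e^h-\mu e^{\nu\tau}$. On $[\varepsilon,5\varepsilon]$, the function $\Theta=e^{\nu\tau}(1+\tau^2-\mu)$ is increasing and lies in $[\varepsilon^2/2,1]$. The function $\varrho=-F'/F$ satisfies

$$
\varrho'=\varrho^2-d\varrho-k^2\Theta,\qquad\varrho\to+\infty\ \text{ as }\tau\uparrow5\varepsilon .
$$

At any zero of $\varrho-k\sqrt\Theta$ in $[\varepsilon,5\varepsilon)$, its derivative is negative. Since it tends to $+\infty$, it is positive throughout. Also, $\varrho\ge2k$ implies $\varrho'\ge\varrho^2/2$, and hence blow-up within a distance $1/k<\varepsilon$. Therefore

$$
k\sqrt\Theta\le-F'/F\le2k\quad\text{on }[\varepsilon,4\varepsilon].\tag{4.4}
$$

The equation then gives $|F^{(j)}|\le C_jk^jF$ on that interval.

*Step 3: the weight.* For $\varepsilon\le\tau\le\ell+2$, let

$$
E(\tau)=\exp\Big(h(\tau)-\frac{\varepsilon\tau}2+2\gamma\int_0^\tau\chi_2\Big).
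$$

The function $\log E-\nu\tau$ is at least $\varepsilon^2/3$ on $[\varepsilon,5\varepsilon]$, and increases afterwards. So $E-\mu e^{\nu\tau}\ge\varepsilon^2E/4$, and we may define

$$
\varphi(\tau)=-\int_{2\varepsilon}^\tau\sqrt{E(s)-\mu e^{\nu s}}\,ds .
$$

On $[\varepsilon,4\varepsilon]$ we have $\Theta-\varphi'^2=e^h(1-e^{-\varepsilon\tau/2})\ge\varepsilon^2/3$. By (4.4), $(\log F-k\varphi)'\le-k\varepsilon^2/6$ there.

Let $W$ equal $F$ for $\varepsilon\le\tau\le2\varepsilon$, equal $e^{k\varphi}$ for $2\varepsilon\le\tau\le\ell+2$, and be constant afterwards. Then

$$
W=\max(F,e^{k\varphi})\ \text{ on }[\varepsilon,4\varepsilon],\qquad F\le e^{-k\varepsilon^3/6}W\ \text{ on }[3\varepsilon,4\varepsilon].\tag{4.5}
$$

Since $1\le\sqrt E\le Ck^7$, the nonincreasing function $\log W$ is $k^9$-Lipschitz. On $[\ell-1,\ell]$ we have $|\varphi'|\ge c\varepsilon k^7\ge k^6$. Hence

$$
W\le e^{-k^7}\quad\text{for }\tau\ge\ell.\tag{4.6}
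$$

We shall apply Proposition 3.4 with

$$
(r_0,r_1,r_2,r_3,r_4)=(e^\varepsilon,\ e^{3\varepsilon/2},\ e^\ell,\ e^{\ell+1},\ e^{\ell+2}).
$$

The family $(w_i)$ has two parts.

*Step 4: the inner functions.* Let $(Y_j)$ be a real orthonormal basis of the spherical harmonics with eigenvalue $k^2$. Let $\chi_3$ be a cutoff at scale $\varepsilon$, equal to $1$ for $\tau\le3\varepsilon$ and to $0$ for $\tau\ge4\varepsilon$. The $O(k^{N-2})$ functions $\chi_3FY_j$ belong to $\mathcal H_0^1(B_{r_4})$ and satisfy (a). By (4.3), they are annihilated by $P$ for $\tau<3\varepsilon$. By (4.5), they satisfy (b).

By rotation invariance, $\sum Y_j^2$ is a constant $c_k\ge1/|\mathbb S|$. Also $\sum Y_j\nabla Y_j=0$, and $\sum(\partial_vY_j)^2=c_kk^2/(N-1)$ for unit tangent vectors $v$. Together with (4.4), this gives (c) for $\varepsilon\le\tau\le2\varepsilon$.

*Step 5: the outer functions.* Fix $(\tau_0,\theta_0)$ with $2\varepsilon\le\tau_0\le\ell+1$. As coordinates, use $\tau-\tau_0$ and normal coordinates at $\theta_0$. Put

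$$
E_0=E(\tau_0),\qquad\Lambda=k\sqrt{E_0}\in[k,k^9],\qquad\phi=\frac{\varphi-\varphi(\tau_0)}{\sqrt{E_0}},\qquad\mathsf c=\frac{\mu e^{\nu\tau}}{E_0}.
$$

We apply Lemma 3.3 to the operator (4.3). With dual variables $\zeta=(\sigma,\xi)$,

$$
\operatorname{Re}q=E/E_0-e^h|\xi|^2-(\sigma+Z\cdot\xi)^2,\qquad\operatorname{Im}q=2\phi'(\sigma+Z\cdot\xi).
$$

Let $v$ be a unit tangent vector at $\theta_0$ with $\langle\nabla_vX,v\rangle\le-1$. At the base point, $q$ vanishes at the covector $\zeta_v$ given by $\xi=e^{-h/2}v$ and $\sigma=-Z\cdot\xi$. We have $\{Z\cdot\xi,|\xi|^2\}=-2\langle\nabla_\xi Z,\xi\rangle$ and $\phi'(\tau_0)\le-\varepsilon/2$. So at this zero

$$
\begin{aligned}
\{\operatorname{Im}q,\operatorname{Re}q\}&=2\phi'\Big(\frac{E'}E-h'+2\langle\nabla_vZ,v\rangle\Big)\\
&=2\phi'\Big(-\frac\varepsilon2+2\gamma\chi_2\big(1+\langle\nabla_vX,v\rangle\big)\Big)\ \ge\ \frac{\varepsilon^2}2 .
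\end{aligned}
$$

The vectors $\partial_\zeta\operatorname{Re}q=(0,-2e^h\xi)$ and $\partial_\zeta\operatorname{Im}q=2\phi'(1,Z)$ have a wedge product of size at least $c\varepsilon$. For $|\tau-\tau_0|\le\varepsilon/2$, the $j$-th derivatives of $\phi$ and of the coefficients are $O(\varepsilon^{-3j})$, uniformly in the base point. Thus Lemma 3.3 applies with $D=\varepsilon^{-10n}$. Our choice of $p$ gives $D^{C_*}=k^{1/10}$.

Multiply the resulting packet by $e^{k\varphi(\tau_0)}$ and call it $w_v$. It is supported in $|\tau-\tau_0|<\varepsilon/2$. In Cartesian coordinates,

$$
|\nabla^jw_v|\le k^{37}W\quad(j\le4),\qquad|\nabla^jPw_v|\le k^{5-n}W=H^{-M}W\quad(j\le2).\tag{4.7}
$$

By Lemma 3.2 and the bound $|\nabla X|\le C$, the admissible vectors $v$ include a cap of fixed radius in the unit sphere of $T_{\theta_0}\mathbb S$. Choose $N-1$ of them, uniformly linearly independent. The covectors $\Lambda\phi'd\tau$ and $\Lambda\zeta_v$ then form a basis whose least singular value is at least $c\varepsilon\Lambda\ge ck^{9/10}$. Up to errors of size $k^{1/10}$, they are the real and imaginary parts of $dw_v/W$ at the base point.

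Since $|x|\le k$, the real and imaginary parts of these packets satisfy (c) at the base point, with $k^{-2}$ in place of $H^{-2}$. By (4.7), they satisfy (c) on the ball of radius $k^{-39}$ about that point.

Cover $\{2\varepsilon\le\tau\le\ell+1\}$ by $O(k^{40N})$ such balls, and add all the corresponding real and imaginary parts to the family. It has at most $H$ members and satisfies (a), (b) and (c).

*Step 6: correction and rescaling.* Proposition 3.4 provides $u$, $S$ and $V$. Since $W(r_1)\ge1$, (4.6) gives

$$
\|u\|_{L^2}\ge H^{-M},\qquad|V|\le e^{-k^7}.
$$

The matrix $A_1=A_0+|x|^{-\alpha}S$ still satisfies (4.2). Set $A(x)=A_1(e^{2\ell}x)$, replace $u$ by the $L^2$-normalized multiple of $u(e^{2\ell}x)$, and rescale $V$ accordingly. The spectral parameter becomes $\lambda=e^{2\nu\ell}\mu k^2$, so that

$$
k^2\le\lambda\le2k^{2+28/\gamma}\le2k^3 .
$$

All scaling factors are bounded by powers of $k$. Hence

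$$
\big\||x|^{-\alpha/2}V\big\|_{L^2}\le k^Ce^{-k^7}\le e^{-\lambda^2}.
$$

The supports of $u$, $V$ and $A-I$ lie in $\{|x|\le e^{3-\ell}\}$, which is contained in $B_R$ for large $k$. On the support of $A-I$ we have $|x|\ge e^{-2\ell-1}$, and therefore

$$
|x|^m\ge ck^{-14m/\gamma}=c\varepsilon^{1/2}.
$$

The bounds (4.2) are invariant under dilation, so they imply (2.4). ∎

**Proof of Theorem 2.3.** Choose $R_1\le1/2$ with $\overline{B_{R_1}}\subset\Omega$. Given $R_j$, let $A^{(j)},u^{(j)},\lambda^{(j)}$ be provided by Proposition 4.1 with $R=R_j$. Then choose $R_{j+1}\le R_j/2$ so small that $A^{(j)}=I$ on $B_{R_{j+1}}$ and

$$
\big\||x|^{\alpha/2}\nabla u^{(j)}\big\|_{L^2(B_{R_{j+1}})}\le e^{-(\lambda^{(j)})^2}.
$$

Define

$$
A=I+\sum_{j\ge1}(A^{(j)}-I).
$$

The summands have disjoint supports, which accumulate only at $0$. So $A$ is smooth outside $0$ and satisfies (H) and (2.4). Near $0$,

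$$
(x\cdot\nabla)a\le\Big(\alpha+\frac{2-\alpha+|x|^m}{1-|x|^m}\Big)a=(2+O(|x|^m))\,a ,
$$

so $K(a)\le2$. Assertions 1 and 2 follow from Proposition 2.1.

Write $u=u^{(j)}$ and $\lambda=\lambda^{(j)}$. On $B_{R_j}$, the difference $A-A^{(j)}$ is supported in $B_{R_{j+1}}$ and has norm at most $1/2$. Hence

$$
\|(L-\lambda)u\|_{\mathcal H^{-1}(\Omega)}\le2e^{-\lambda^2}.
$$

The function $v=e^{-tL}u-e^{-\lambda t}u$ solves $\partial_tv+Lv=-e^{-\lambda t}(L-\lambda)u$ with $v(0)=0$. The energy estimate gives

$$
\sup_{0\le t\le T}\|v(t)\|_{L^2(\Omega)}\le C\sqrt T\,e^{-\lambda^2}.
$$

If $0\notin\overline\omega$, then $u=0$ on $\omega$ for large $j$. Since $\lambda^{(j)}\to\infty$, we obtain for large $j$

$$
\|e^{-TL}u\|_{L^2(\Omega)}\ge\tfrac12e^{-\lambda T},\qquad\int_0^T\|e^{-tL}u\|^2_{L^2(\omega)}\,dt\le CT^2e^{-2\lambda^2}.
$$

Thus (2.2) fails for every $T>0$, which proves assertion 3. Theorem 2.2 now excludes $K(a)<2$, so $K(a)=2$. ∎

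## 5. Appendix

**Proof of Lemma 3.3.** We follow [12, Chapter VI]. The letter $C$ denotes constants depending only on $n$ and $N$.

By the wedge condition, a real linear change of variables reduces us to

$$
\partial_\zeta q(0,\zeta_0)=(1,i,0,\dots,0).
$$

This change and its inverse have norms at most $D^C$, and it preserves the bracket. Put $f=-\partial_yq(0,\zeta_0)$. The bracket equals $\operatorname{Im}f_1-\operatorname{Re}f_2$, which is therefore at least $1/D$.

Let $s=(\operatorname{Im}f_1+\operatorname{Re}f_2)/2$. Define a complex symmetric matrix $G$ by

$$
G_{11}=f_1-is,\qquad G_{12}=s,\qquad G_{22}=-i(f_2-s),
$$

$$
G_{j1}=\operatorname{Re}f_j,\qquad G_{j2}=\operatorname{Im}f_j,\qquad G_{jl}=i\delta_{jl}\qquad(j,l\ge3).
$$

Then $G\,\partial_\zeta q=f$. The matrix $\operatorname{Im}G$ is diagonal, with entries at least $1/(2D)$. So the phase $\psi=\zeta_0\cdot y+\frac12Gy\cdot y$ satisfies $q(y,\nabla\psi)=O(|y|^2)$.

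Let $j\ge2$. Adding to $\psi$ a homogeneous polynomial $\psi_{j+1}$ of degree $j+1$ changes the term of degree $j$ in $q(y,\nabla\psi)$ by $(\partial_1+i\partial_2)\psi_{j+1}$. It leaves the lower terms unchanged. The operator $\partial_1+i\partial_2$ maps homogeneous polynomials of degree $j+1$ onto those of degree $j$. Using fixed right inverses, we obtain a polynomial $\psi$ of degree at most $2n$, with coefficients bounded by $D^C$, such that

$$
q(y,\nabla\psi)=O(|y|^{2n}),\qquad\operatorname{Im}\psi\ge\frac{|y|^2}{8D}\quad\text{for }|y|\le D^{-C}.
$$

Put $\Psi=\phi+i\psi$ and $\mathcal T=2\mathsf a\nabla\Psi\cdot\nabla+(\mathcal P_0\Psi)$. For any smooth function $b$,

$$
e^{-\Lambda\Psi}\mathcal P(e^{\Lambda\Psi}b)=\Lambda^2q(y,\nabla\psi)\,b+\Lambda\mathcal Tb+\mathcal P_0b.\tag{5.1}
$$

At $y=0$, the principal part of $\mathcal T$ is $-i(\partial_1+i\partial_2)$. The same induction on the degree gives polynomials $b_0,\dots,b_n$, of degree at most $2n$ and with coefficients bounded by $D^C$, such that

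$$
b_0(0)=1,\qquad b_j(0)=0\quad(j\ge1),\qquad\mathcal Tb_j+\mathcal P_0b_{j-1}=O(|y|^{2n}),
$$

where $b_{-1}=0$. Take $b=\sum_{j=0}^n\Lambda^{-j}b_j$. By Taylor's formula, the derivatives of order $l\le2$ of the right-hand side of (5.1) are bounded by

$$
D^C\big(\Lambda^2|y|^{2n-l}+\Lambda^{-n}\big).
$$

Finally, let $w=\chi e^{\Lambda\Psi}b$. Here $\chi$ is a cutoff at scale $D^{-C}$, equal to $1$ near $0$, and supported in the part of the original ball where the lower bound on $\operatorname{Im}\psi$ holds. On its support,

$$
|y|^l\,|e^{\Lambda\Psi}|\le D^C\Lambda^{-l/2}e^{\Lambda\phi}\qquad(0\le l\le2n).
$$

Each derivative of the exponential costs a factor $D^C\Lambda$. The derivatives of $\chi$ are supported where $|y|\ge D^{-C}$, so they are themselves bounded by $D^C|y|^{2n}$. This proves the bounds on $w$ and $\mathcal Pw$. The remaining assertion follows from

$$
\nabla w(0)=\Lambda(\nabla\phi(0)+i\zeta_0)+\nabla b(0).\qquad∎
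$$
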